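# One Hermite window suffices for direct and optimally stable STFT phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaifari and Yang stabilized the direct inversion of spectrograms by using several windows whose ambiguity functions jointly cover a large region. We show that no covering is needed. On the span of the first $n$ Hermite functions, the single window $h_n$ admits an exact inversion formula with a bounded, explicit filter, although its ambiguity function vanishes on $n$ circles. The stability constant is $O(\sqrt n)$ for noise in $L^p$, uniformly in $1\le p\le2$. The error bounds extend to all square-integrable signals, have absolute constants, and require no anchor value of the signal. At a fixed mean noise level, the order $\sqrt n$ cannot be improved by any family of windows if $p=2$, nor by any family of Hermite windows if $1\le p\le 2$. Fractional Fourier transforms of dilated Gaussians cannot do better than $n/\sqrt{\log n}$. For unsquared magnitudes in $L^2$ the stability constant of $h_n$ is $O(n^{1/3})$, and this exponent is sharp.

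## 1. Introduction

In ptychography and in audio analysis, one records the intensity of a windowed Fourier transform but not its phase. The signal is often determined by these data, so the practical issue is how strongly noise is amplified in the reconstruction.

For $f,g\in L^2(\mathbb R)$ and $z=(x,y)\in\mathbb R^2$, the *short-time Fourier transform* (STFT), the *spectrogram* and the *cross-ambiguity function* are
$$
V_gf(z)=\int_{\mathbb R}f(s)\overline{g(s-x)}e^{-2\pi isy}\,ds,\qquad S_gf=|V_gf|^2,\qquad \mathcal A(f,g)=e^{\pi ixy}V_gf .
$$
We write $\mathcal Af=\mathcal A(f,f)$ and $\operatorname{dist}(f,u)=\min_{|\lambda|=1}\|f-\lambda u\|$. Norms without subscript are $L^2$ norms. For a function on $\mathbb R^2$, let $\widehat F(x,y)=\mathcal FF(y,-x)$, where $\mathcal F$ is the Fourier transform. This is a unitary involution, and the classical relation behind direct inversion reads
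$$
\widehat{S_gf}=\mathcal Af\cdot\overline{\mathcal Ag}. \tag{1.1}
$$

Division by $\overline{\mathcal Ag}$ is unstable wherever $\mathcal Ag$ is small. For the Gauss window the problem itself is severely ill-posed [1], and stability depends on the connectedness of the spectrogram [7]. Alaifari and Yang [2] therefore use $N$ windows, either Hermite functions or fractional Fourier transforms of a dilated Gaussian, whose ambiguity functions jointly exceed a threshold $\varepsilon$ on a set $\Omega$. Their main result [2, Section 3] bounds the error by tail norms of $\mathcal Af$ outside $\Omega$ plus a noise term.

For Hermite windows and the error in $L^2(\mathbb R)$, that noise term is a multiple of $\max_j\|\eta_j\|_1$ containing the factor $\varepsilon^{-1}\int\|\mathbf 1_\Omega(\cdot,y)\|\,dy$. Let $h_k$ be the normalized Hermite functions, and let
$$
\mathcal H_n=\operatorname{span}\{h_0,\dots,h_{n-1}\},
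$$
with orthogonal projection $P_n$. To treat signals in $\mathcal H_n$, one takes for $\Omega$ a disc of area comparable to $n$. Moyal's identity forces $\varepsilon^2|\Omega|\le N$, so the factor is at least of order $n^{5/4}N^{-1/2}$. In addition, the constants blow up as the anchor value $f(0)$ tends to zero.

Several other works are closely related. Bertolini, de Dios Pont, Pineau, Ramos and Taylor [3] prove local stability for each Hermite window at each finite Hermite expansion. They allow arbitrary competitors in $L^2(\mathbb R)$, with a constant that depends on the signal and the window. Kiukas, Pellonpää and Schultz [8] derive reconstruction formulas from a single Hermite window in quantum tomography, and related measurement schemes are optimized numerically in [10, 12]. In $\mathbb C^d$, explicit windows with pointwise lower bounds on the ambiguity function are constructed in [11, 15]. We know of no earlier result giving the order of the stability constant for Hermite windows. This leads to the following problem.

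**Question.** What is the best stability on $\mathcal H_n$ that the windows of [2] can provide, and how many of them are needed to attain it?

We show that the single window $h_n$ attains the best order. Let $f\in L^2(\mathbb R)\setminus\{0\}$ and $1\le p\le2$. From the data $S_{h_n}f+\eta$ we construct $\widetilde f$ with
$$
\operatorname{dist}(f,\widetilde f)\le C\Big(\|f-P_nf\|+\sqrt n\,\frac{\|\eta\|_p}{\|f\|}\Big), \tag{1.2}
$$
where $C$ is absolute (Theorem 3.4). For $p=2$ the reconstruction is direct. For $p<2$, which includes the noise model $p=1$ of [2], the direct method gives $n^{1/p}$ in place of $\sqrt n$, and a convex program gives (1.2). Theorem 4.2 contains the matching lower bounds for arbitrarily many windows.

Section 2 derives the inversion formula and the two algorithms. Section 3 proves the stability estimates, Section 4 gives the examples that establish optimality, and Section 5 concludes. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ in estimates, are absolute.

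## 2. A single-window approach for STFT phase retrieval

Instead of inverting $\mathcal Ah_n$ pointwise, we look for a bounded filter that inverts it after a projection. We begin with some standard facts [6, 13, 14].

### 2.1. Hermite windows

Moyal's identity states that
$$
\langle\mathcal A(f,g),\mathcal A(u,v)\rangle=\langle f,u\rangle\overline{\langle g,v\rangle}.
$$
Thus $\langle\cdot,g\rangle f\mapsto\mathcal A(f,g)$ extends to a unitary map from the Hilbert–Schmidt operators onto $L^2(\mathbb R^2)$. If $\langle v,w\rangle$ is real, the identity gives
$$
2\sqrt2\,\|v\|\|w\|\le\|\mathcal A(v+w)-\mathcal A(v-w)\|\le4\|v\|\|w\|. \tag{2.1}
$$
Choosing the phase of $u$ so that $\langle f,u\rangle\ge0$, and taking $v,w=(f\pm u)/2$, we obtain
$$
\tfrac12(\|f\|+\|u\|)\operatorname{dist}(f,u)\le\|\mathcal Af-\mathcal Au\|\le(\|f\|+\|u\|)\operatorname{dist}(f,u). \tag{2.2}
$$

Put $t=\pi|z|^2$. We identify functions of $t$ with radial functions on $\mathbb R^2$, so that $dz$ becomes $dt$. Let $\Pi$ be the orthogonal projection onto
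$$
\mathcal G_n=\operatorname{span}\{\mathcal A(h_j,h_k):0\le j,k<n\}.
$$
The function $\mathcal A(h_j,h_k)$ is $e^{-t/2}$ times a polynomial in $(x,y)$ of degree $j+k$. Hence, for $G\in\mathcal G_n$, the angular mean of $|G|^2$ is $e^{-t}Q(t)$ for a polynomial $Q$ of degree at most $2n-2$.

Fix $n\ge1$, let $L$ be the Laguerre polynomial of degree $n$, and set
$$
\psi=\mathcal Ah_n=e^{-t/2}L(t),\qquad b=4n+2,\qquad q=\tfrac14t(b-t).
$$
Then $|\psi|\le1$, $\psi(0)=1$ and $\int_0^\infty\psi^2dt=1$. A prime denotes $d/dt$ and a dot denotes $t\,d/dt$. Laguerre's equation becomes
$$
\ddot\psi+q\psi=0 .
$$
Consequently the energy $E_0=\dot\psi^2+q\psi^2$ satisfies $E_0'=q'\psi^2$. It vanishes at $0$ and at $\infty$.

**Lemma 2.1.** *On $[b,\infty)$ we have $E_0>0$, $\psi\dot\psi<0$ and $-\dot\psi/\psi\ge b^{2/3}/3>1$.*

*Proof.* For $t\ge b$ we have $E_0(t)=-\int_t^\infty q'\psi^2>0$. Also $(\psi\dot\psi)^{\displaystyle\cdot}=\dot\psi^2-q\psi^2\ge E_0$ there. Since $\psi\dot\psi\to0$, it follows that $\psi\dot\psi<0$.

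Thus $\beta=-\dot\psi/\psi$ is positive, and $\dot\beta=\beta^2+q=E_0/\psi^2>0$. In particular, $\beta$ increases, $\beta\ge\sqrt{-q}$, and $\dot\beta\le\beta^2$. At $t=b+b^{1/3}$ this gives
$$
1/\beta(b)\le1/\beta(t)+\log(t/b)\le3b^{-2/3}.
$$
Finally, $b\ge6$ implies $b^{2/3}>3$. ∎

### 2.2. Inversion by a bounded filter

Let
$$
\xi=\dot\psi+\tfrac12\psi,\qquad E=\xi^2+q\psi^2 .
$$
Then $E>0$ on $[0,b]$. Indeed, the zeros of $L$ are simple, $E(0)=1/4$, and $E(b)>0$ by Lemma 2.1. On $[0,b]$ define
$$
W=\frac{\sqrt q}{\pi E},\qquad \chi=\frac2\pi\,\frac{q^{3/2}\psi}{E^2},\qquad \mu=\frac4\pi\,\frac{q^{3/2}(q\psi^2-\xi^2)}{E^3}, \tag{2.3}
$$
and set all three to zero for $t>b$. Writing $\xi+i\sqrt q\,\psi=\sqrt E\,e^{i\vartheta}$, we have
$$
\chi\psi=W(1-\cos2\vartheta),\qquad \mu\psi^2=W(1-2\cos2\vartheta+\cos4\vartheta). \tag{2.4}
$$
The next lemma adapts the classical contour argument for Bernstein–Szegő weights [13, §2.6].

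**Lemma 2.2.** *For every polynomial $Q$ of degree at most $2n-1$ and every integer $j\ge0$,*
$$
\int_0^bQe^{-t}\,W\cos(2j\vartheta)\,dt=\delta_{j0}\int_0^\infty Qe^{-t}\,dt .
$$

*Proof.* On $\mathbb C\setminus[0,b]$ let $\omega=-\frac t2\sqrt{1-b/t}$, with the principal square root, and put
$$
M=tL'+\tfrac{1-t}2L,\qquad\Phi=M+\omega L,\qquad\Phi^*=M-\omega L .
$$
At infinity, $\Phi\sim-tL$, while $\Phi^*/t^n$ stays bounded. On the lower side of the slit we have $\omega=i\sqrt q$, $\Phi=e^{t/2}\sqrt Ee^{i\vartheta}$ and $\Phi^*=\overline\Phi$. The values on the upper side are the conjugates. In particular, the boundary values of $\Phi$ do not vanish.

By Lemma 2.1, the zeros $t_1,\dots,t_n$ of $L$ lie in $(0,b)$. Off the slit,
$$
\frac{\Phi}{tL}=\sum_k\frac1{t-t_k}+\frac1{2t}-\frac12-\frac12\sqrt{1-b/t}.
$$
For nonreal $t$, the imaginary part of this expression has the sign opposite to $\operatorname{Im}t$. For $t<0$ every term is negative. For $t>b$, Lemma 2.1 gives $\Phi/L=\dot\psi/\psi+\frac12+\omega<0$. Hence $\Phi$ has no zeros.

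For $j\ge1$, the function $Q\omega(\Phi^*)^{j-1}\Phi^{-j-1}$ is holomorphic off the slit and decays at least like $|t|^{-2}$. Its integral around the slit therefore vanishes. Its lower boundary value minus its upper one is $2\pi i\,Qe^{-t}W\cos2j\vartheta$, which proves the claim for $j\ge1$.

For $j=0$ we use $Q/(L\Phi)$, which also decays at least like $|t|^{-2}$. Its jump is $-2\pi i\,Qe^{-t}W$. At $t_k$, its continuations from both sides have the same residue $Q(t_k)/(t_kL'(t_k)^2)$. Indenting the contour at these points gives
$$
\int_0^bQe^{-t}W\,dt=\sum_k\frac{Q(t_k)}{t_kL'(t_k)^2}.
$$
The right side is the $n$-point Gauss–Laguerre rule, which is exact up to degree $2n-1$. ∎

**Proposition 2.3.** *For every $G\in\mathcal G_n$,*
$$
\Pi(\chi\psi G)=G,\qquad\int_{\mathbb R^2}\mu\,|\psi G|^2\,dz=\|G\|^2. \tag{2.5}
$$
*In particular, for $f\in\mathcal H_n$ and $0\le j,k<n$,*
$$
\langle f,h_j\rangle\overline{\langle f,h_k\rangle}=\int_{\mathbb R^2}\chi\;\widehat{S_{h_n}f}\;\overline{\mathcal A(h_j,h_k)}\,dz .
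$$

*Proof.* Apply (2.4) and Lemma 2.2 to the angular mean of $|G|^2$. This yields
$$
\int\chi\psi|G|^2=\int\mu\psi^2|G|^2=\|G\|^2 .
$$
Polarization gives the first identity in (2.5). The last assertion follows from (1.1) and Moyal's identity. ∎

To return from an approximate ambiguity function $G$ to a signal, let $X$ be the Hilbert–Schmidt operator corresponding to $G$. Let $\lambda$ be the largest eigenvalue of $(X+X^*)/2$, with unit eigenvector $v$. Put $\mathcal R(G)=\sqrt\lambda\,v$, or $\mathcal R(G)=0$ if there is no positive eigenvalue. Since
$$
\|G-\mathcal Au\|^2=\|G\|^2-2\operatorname{Re}\langle Xu,u\rangle+\|u\|^4,
$$
the signal $\mathcal R(G)$ minimizes $\|G-\mathcal Au\|$ over $u$.

Both algorithms receive $F=S_{h_n}f+\eta$, where $\eta\in L^p(\mathbb R^2)$ and $1\le p\le2$.

**Algorithm 1 (direct inversion).**

1. Compute $G^\eta=\Pi(\chi\widehat F)$, that is, the $n\times n$ matrix with entries $\langle\chi\widehat F,\mathcal A(h_j,h_k)\rangle$.
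2. Return $\widetilde f=\mathcal R(G^\eta)$.

**Algorithm 2 (convex inversion).**

1. Choose a minimizer $G^\eta\in L^2(\mathbb R^2)$ of $\mathcal J(G)=\|G-\Pi G\|+\sqrt n\,\|\widehat{\psi G}-F\|_p$.
2. Return $\widetilde f=\mathcal R(G^\eta)$.

Neither algorithm uses a threshold, an anchor value or the noise level. Fitting a lifted variable and then extracting its leading eigenvector is standard from PhaseLift [5].

## 3. Stability estimates

We first bound the filters. We then treat the noise and the approximation error in turn.

### 3.1. Bounds on the filters

The estimate on $\widehat\mu$ below is the one responsible for noise in $L^1$. It gains a factor $n$ over the bound by $\|\mu\|_1$, because $\mu$ inherits its oscillation from $\psi^2$, which is its own transform. The remaining estimates are of Liouville–Green type.

**Lemma 3.1.** *We have*
$$
\|\chi\psi\|_\infty+\|\mu\psi^2\|_\infty\le C,\qquad\|\chi\|_\infty\le C\sqrt n,\qquad\|\mu\|_\infty+\|\widehat\mu\|_\infty\le Cn .
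$$

*Proof.* All these quantities are finite for each $n$, so we may assume that $n$ is large. By (2.3) and (2.4),
$$
|\chi\psi|\le2W,\quad|\mu\psi^2|\le4W,\quad\chi^2\le4\pi\sqrt q\,W^3,\quad|\mu|\le4\pi\sqrt q\,W^2. \tag{3.1}
$$
As $\sqrt q\le b/4$, it suffices to prove $W\lesssim1$ and $\|\widehat\mu\|_\infty\lesssim b$. Put
$$
\nu=\psi\dot\psi,\qquad\mu_0=q\psi^2-\dot\psi^2=-\dot\nu,\qquad\gamma=\frac{\dot q}{2q^{3/2}}=\frac{b-2t}{t^{1/2}(b-t)^{3/2}} .
$$
On $(0,b)$, the derivative $\gamma'$ has the sign of $-2t^2+bt-b^2/2$, which is negative. Define $t_-<b/2<t_+$ by $\gamma(t_\mp)=\pm1$. From $|\gamma|\sqrt q=|b-2t|/(2(b-t))$ we find
$$
t_-\le2/b,\qquad q(t_-)\asymp1,\qquad b-t_+\le b^{1/3},\qquad q(t_+)\asymp b^{4/3}.
$$

*Step 1: the interval $[t_-,t_+]$.* Let $I=E_0/\sqrt q$ and $\widetilde I=I+\gamma\nu$. Since $|\nu|\le I/2$, we have $I/2\le\widetilde I\le3I/2$. Differentiation gives $\dot I=\gamma\mu_0$. Hence $\widetilde I'=\gamma'\nu$ and $|\widetilde I'|\le|\gamma'|\widetilde I$. As $\gamma$ is monotone and vanishes at $b/2$, we obtain
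$$
|\log(\widetilde I/\iota)|\le|\gamma|,\qquad\text{where }\iota=I(b/2).
$$

To estimate $\iota$, let $m_k=\int_0^\infty|t-b/2|^k\psi^2dt$. Integrating $E_0'=q'\psi^2$ on both sides of $b/2$ gives $\iota=m_1/b$. The orthonormal Laguerre functions $\psi_k$ satisfy
$$
(t-2k-1)\psi_k=-(k+1)\psi_{k+1}-k\psi_{k-1}.
$$
Applying this once and twice gives $m_2\asymp b^2$ and $m_4\lesssim b^4$. Hölder's inequality gives $m_1^2\le m_2\le m_1^{2/3}m_4^{1/3}$. Therefore $\iota\asymp1$, and on $[t_-,t_+]$,
$$
I\asymp\widetilde I\asymp1,\qquad|I-\iota|\lesssim|\gamma|,\qquad|\nu|\lesssim1,\qquad|\mu_0|\le E_0\lesssim\sqrt q. \tag{3.2}
$$

The vector $(\xi,\sqrt q\psi)$ arises from $(\dot\psi,\sqrt q\psi)$ by a shear of size $1/(2\sqrt q)\lesssim1$. Thus $E\asymp E_0$, $E=E_0(1+O(q^{-1/2}))$ and $q\psi^2-\xi^2=\mu_0+O(1)$. It follows that
$$
W\lesssim1,\qquad\tfrac\pi4\mu=I^{-3}\mu_0+O(1)\qquad\text{on }[t_-,t_+]. \tag{3.3}
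$$

*Step 2: the interval $[0,t_-]$.* Integrating $\ddot\psi=-q\psi$ and using $|\psi|\le1$ shows that $|\dot\psi|$ and $|\psi-1|$ are at most $bt/4\le1/2$. If $bt\le1/2$, then $\xi\ge1/4$. Otherwise $q\psi^2\ge1/64$. So $E\gtrsim1$, and $W$, $\mu$, $\mu_0$, $\nu$ are all $O(1)$.

*Step 3: the interval $[t_+,\infty)$.* On $[t_+,b]$, the function $E_1=\dot\psi^2+b^{4/3}\psi^2$ satisfies $|\dot E_1|\le b^{2/3}E_1$. Since $\log(b/t_+)\lesssim b^{-2/3}$, we get
$$
E_1\asymp E_1(t_+)\asymp E_0(t_+)\asymp b^{2/3}.
$$
By Lemma 2.1, $E_1(b)\le10\dot\psi(b)^2=10E_0(b)$. As $E_0$ decreases on $[t_+,b]$, we conclude that $E_0\asymp b^{2/3}$ there. The same holds for $E$, because $|\sqrt E-\sqrt{E_0}|\le1/2$. Consequently, on $[t_+,b]$,
$$
W\lesssim1,\qquad|\nu|\lesssim1,\qquad|\mu|+|\mu_0|\lesssim b^{2/3}.
$$

On $[b,\infty)$, Lemma 2.1 shows that $|\nu|$ and $\dot\psi^2$ decrease and that $|\mu_0|=t\nu'\le2\dot\psi^2$. Two integrations by parts give
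$$
\int_b^\infty|\mu_0|\,dt=-b\nu(b)+\tfrac b2\psi(b)^2+\tfrac12\int_b^\infty\psi^2dt\lesssim b .
$$
We have now proved $W\lesssim1$ everywhere, together with
$$
\|\nu\|_\infty\lesssim1,\qquad\|\mu_0\|_\infty\lesssim b,\qquad\int_{[0,\infty)\setminus[t_-,t_+]}(|\mu|+|\mu_0|)\,dt\lesssim b. \tag{3.4}
$$

*Step 4: the main part of $\widehat\mu$.* By (3.3) and (3.4),
$$
\tfrac\pi4\mu=\iota^{-3}\mu_0+r_1+r_2,\qquad r_1=(I^{-3}-\iota^{-3})\mu_0\mathbf 1_{[t_-,t_+]},\qquad\|r_2\|_1\lesssim b .
$$
Taking $f=g=h_n$ in (1.1) gives $\widehat{\psi^2}=\psi^2$. With $\Theta=\frac12z\cdot\nabla$, we have $\mu_0=-\frac12\Theta^2\psi^2$, and $\widehat{\Theta H}=-(\Theta+1)\widehat H$ for every Schwartz function $H$. Therefore
$$
\widehat{\mu_0}=-\tfrac12(\Theta+1)^2\psi^2=\mu_0-2\nu-\tfrac12\psi^2=O(b).
$$
It remains to bound $\widehat{r_1}$.

*Step 5: the remainder.* By (3.2), $|r_1|\lesssim|\gamma|\sqrt q\le(1-t/b)^{-1}$. Integrating this bound would lose a logarithm, so we first show that
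$$
\Big|\int r_1\,dt\Big|\lesssim b. \tag{3.5}
$$
Since $\mu_0=-t\nu'$, integration by parts gives $\int_{t_-}^{t_+}\mu_0\,dt=O(b)$. For the other term of $r_1$, let
$$
\Psi(t,s)=-t\int_0^s\big(\widetilde I(t)-\gamma(t)\sigma\big)^{-3}d\sigma .
$$
For $\sigma$ between $0$ and $\nu(t)$, the bracket lies between $\widetilde I$ and $I$, so it is comparable to $1$. At $s=\nu(t)$ we thus have $|\Psi|\lesssim b$ and $|\partial_t\Psi|\lesssim1+b|\gamma'|$. Moreover,
$$
\frac d{dt}\Psi(t,\nu(t))=I^{-3}\mu_0+(\partial_t\Psi)(t,\nu(t)).
$$
As $\int_{t_-}^{t_+}|\gamma'|=2$, this proves (3.5).

The transform of a radial function is $\widehat{r_1}(s)=\int r_1(t)J_0(2\sqrt{st})\,dt$. The Bessel function satisfies $|J_0(a)|+|J_0'(a)|\lesssim\min(1,a^{-1/2})$, and hence
$$
|J_0(2\sqrt{st})-J_0(2\sqrt{sb})|\lesssim(1-t/b)^{1/2}\qquad(0\le t\le b,\ s\ge0).
$$
Indeed, this is trivial for $t\le b/2$. For $t\ge b/2$ and $a=2\sqrt{sb}$, the left side is at most $C\min(a^{-1/2},a^{1/2}(1-t/b))$, and the minimum is at most the geometric mean. Together with (3.5), this yields
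$$
\|\widehat{r_1}\|_\infty\lesssim b+\int_0^b(1-t/b)^{-1/2}dt\lesssim b.\qquad∎
$$

### 3.2. Propagation of data noise

**Proposition 3.2.** *For all $n\ge1$, $1\le p\le2$ and $G\in L^2(\mathbb R^2)$,*
$$
\|G\|\le C\big(\|G-\Pi G\|+\sqrt n\,\|\widehat{\psi G}\|_p\big). \tag{3.6}
$$
*In particular, for all $f,u\in\mathcal H_n$,*
$$
\|\mathcal Af-\mathcal Au\|\le C\sqrt n\,\|S_{h_n}f-S_{h_n}u\|_p. \tag{3.7}
$$

*Proof.* Let $D=\widehat{\psi G}\in L^2$. We may assume $D\in L^p$. By Lemma 3.1, convolution with $\widehat\mu$ has norm at most $Cn$ from $L^2$ to $L^2$ and from $L^1$ to $L^\infty$. By the Riesz–Thorin theorem, the same bound holds from $L^p$ to $L^{p'}$. Therefore
$$
\Big|\int\mu\psi^2|G|^2\Big|=|\langle\widehat\mu*D,D\rangle|\le Cn\|D\|_p^2 .
$$
Write $G=Y+Z$ with $Y=\Pi G$. By (2.5) and the boundedness of $\mu\psi^2$,
$$
\int\mu\psi^2|G|^2\ge\|Y\|^2-C\|Y\|\|Z\|-C\|Z\|^2\ge\tfrac12\|Y\|^2-C'\|Z\|^2 .
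$$
These two inequalities give (3.6). Taking $G=\mathcal Af-\mathcal Au$ gives (3.7). ∎

### 3.3. Approximation error

Since $\Pi\mathcal Af=\mathcal A(P_nf)$, Moyal's identity gives
$$
\|\mathcal Af-\Pi\mathcal Af\|^2=\|f\|^4-\|P_nf\|^4\le2\|f\|^2\|f-P_nf\|^2. \tag{3.8}
$$

**Remark 3.3.** In [2] the approximation error is expressed by mixed-norm tails of $\mathcal Af$. Ours is controlled by an $L^2$ tail once the signal is centred. Let $\|f\|=1$ and $\sigma=\int_{t>n/4}|\mathcal Af|^2dz+e^{-n/4}$. By (1.1), the autocorrelation of the probability density $S_{h_0}f$ is $|\mathcal Af|^2*e^{-t}$, whose mass on $\{t>n\}$ is at most $\sigma$. Hence some time-frequency shift $f_0$ of $f$ satisfies
$$
\sigma\ge\int_{t>n}S_{h_0}f_0\,dz=\sum_k|\langle f_0,h_k\rangle|^2\int_n^\infty\frac{t^ke^{-t}}{k!}\,dt\ge c\,\|f_0-P_nf_0\|^2 .
$$
Shifting $f$ only translates the data, so the algorithms can be run about any prescribed centre.

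### 3.4. Total error

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n\ge1$, $1\le p\le2$, $f\in L^2(\mathbb R)\setminus\{0\}$ and $\eta\in L^p(\mathbb R^2)$,*
$$
\operatorname{dist}(f,\widetilde f)\le C\Big(\|f-P_nf\|+\kappa\,\frac{\|\eta\|_p}{\|f\|}\Big),
$$
*where $\kappa=n^{1/p}$ for Algorithm 1 and $\kappa=\sqrt n$ for Algorithm 2.*

*Proof.* Let $Z=\mathcal Af-\Pi\mathcal Af$. For Algorithm 1, (1.1) and (2.5) give
$$
G^\eta-\mathcal Af=-Z+\Pi(\chi\psi Z)+\Pi(\chi\widehat\eta).
$$
The filter $\chi$ is supported in a disc of area $b$. By Lemma 3.1 and the inequalities of Hölder and Hausdorff–Young,
$$
\|\chi\widehat\eta\|\le C\sqrt n\;b^{1/p-1/2}\|\eta\|_p .
$$
Thus
$$
\|G^\eta-\mathcal Af\|\le C(\|Z\|+\kappa\|\eta\|_p). \tag{3.9}
$$

For Algorithm 2, apply (3.6) to $G-\mathcal Af$. This gives
$$
\|G-\mathcal Af\|\le C\big(\mathcal J(G)+\mathcal J(\mathcal Af)\big),\qquad\mathcal J(\mathcal Af)=\|Z\|+\sqrt n\|\eta\|_p .
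$$
So the convex functional $\mathcal J$ is coercive. It is lower semicontinuous by Fatou's lemma, and hence has a minimizer. Since $\mathcal J(G^\eta)\le\mathcal J(\mathcal Af)$, estimate (3.9) holds again.

In both cases, the minimizing property of $\mathcal R$ gives $\|\mathcal A\widetilde f-\mathcal Af\|\le2\|G^\eta-\mathcal Af\|$. The theorem now follows from (2.2), (3.8) and (3.9). ∎

The range $p<2$ also yields an estimate for unsquared magnitudes. Koch and Ricci [9] proved that every $L^2$ eigenfunction $H$ of the twisted Laplacian on $\mathbb R^2$ with eigenvalue $2n+1$ satisfies $\|H\|_6\le C(2n+1)^{-1/6}\|H\|$. After a fixed linear change of variables, this eigenspace consists of the functions $\mathcal A(f,h_n)$ [14, §1.3]. Hence
$$
\|V_{h_n}f\|_6\le Cn^{-1/6}\|f\|. \tag{3.10}
$$

**Corollary 3.5.** *For all $n\ge1$ and $f,u\in L^2(\mathbb R)$,*
$$
\operatorname{dist}(f,u)\le C\Big(\|f-P_nf\|+\|u-P_nu\|+n^{1/3}\,\big\||V_{h_n}f|-|V_{h_n}u|\big\|\Big).
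$$

*Proof.* By Hölder's inequality and (3.10),
$$
\|S_{h_n}f-S_{h_n}u\|_{3/2}\le Cn^{-1/6}(\|f\|+\|u\|)\,\big\||V_{h_n}f|-|V_{h_n}u|\big\| .
$$
Apply (3.6) with $p=3/2$ to $\mathcal Af-\mathcal Au$, and use (3.8) and (2.2). ∎

## 4. Examples showing optimality

Let $\mathbf g=(g_1,\dots,g_N)$ be windows of norm one. Denote by $K_p(\mathbf g,n)\in[1,\infty]$ the least $K$ such that
$$
\|\mathcal Af-\mathcal Au\|\le\frac KN\sum_{j=1}^N\|S_{g_j}f-S_{g_j}u\|_p\qquad\text{for all }f,u\in\mathcal H_n .
$$
Taking the mean amounts to sharing a fixed total window energy among the $N$ measurements. If the mean is replaced by the maximum, the constant decreases by at most a factor $N$.

By (3.7), $K_p(h_n,n)\le C\sqrt n$. Conversely, suppose that some method recovers every $f\in\mathcal H_n$ with error at most $\kappa/\|f\|$ times the mean noise. Regarding the exact data of $u$ as noisy data of $f$, where $\|u\|\le\|f\|$, we see from (2.2) that $K_p\le2\kappa$. Lower bounds on $K_p$ therefore apply to all methods.

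### 4.1. Test signals

As in [1, 4], we compare the sum and the difference of two signals whose transforms barely overlap. Let $v_\pm$ be unit vectors with $\|v_\pm-P_nv_\pm\|\le\epsilon$. Choose $|\lambda|=1$ so that $\langle P_nv_+,\lambda P_nv_-\rangle$ is real, and put
$$
f=P_nv_++\lambda P_nv_-,\qquad u=P_nv_+-\lambda P_nv_- . \tag{4.1}
$$
If $\epsilon\le1/2$, then $\|\mathcal Af-\mathcal Au\|\ge2$ by (2.1). For a unit window $g$, we have $|S_gf-S_gu|\le4|V_gP_nv_+||V_gP_nv_-|$ and $\|V_gv\|_{2p}\le\|v\|$. It follows that
$$
\frac1{K_p(\mathbf g,n)}\le\frac2N\sum_{j=1}^N\|V_{g_j}v_+\cdot V_{g_j}v_-\|_p+4\epsilon. \tag{4.2}
$$
This holds trivially if $\epsilon>1/2$.

Let $\varphi_\ell(s)=(2/\ell^2)^{1/4}e^{-\pi s^2/\ell^2}$ for $\ell\ge1$, and let $U_zf(s)=e^{2\pi isy}f(s-x)$. Then $|V_gU_\zeta f(z)|=|V_gf(z-\zeta)|$. Throughout this section, $\rho=\sqrt{n/\pi}$.

**Lemma 4.1.** *For $-1<\tau<\ell^{-2}$,*
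$$
\sum_{k\ge0}\Big(\frac{1+\tau}{1-\tau}\Big)^kS_{h_k}\varphi_\ell(z)=\frac{1-\tau}{\sqrt{(1-\tau\ell^2)(1-\tau\ell^{-2})}}\exp\Big(\frac{2\pi\tau x^2}{1-\tau\ell^2}+\frac{2\pi\tau y^2}{1-\tau\ell^{-2}}\Big). \tag{4.3}
$$
*If $\pi|z|^2\le n/2$, then $\|U_z\varphi_\ell-P_nU_z\varphi_\ell\|\le2e^{-n/(12\ell^2)}$.*

*Proof.* Put $s=(1+\tau)/(1-\tau)$. For $\tau<0$, the Laguerre generating function reads $\sum_ks^k\mathcal Ah_k=(1-s)^{-1}e^{t/(2\tau)}$. Multiply by $\mathcal A\varphi_\ell=e^{-\pi(x^2/\ell^2+\ell^2y^2)/2}$ and transform. By (1.1), this gives (4.3). The series in $s$ has nonnegative coefficients, so Pringsheim's theorem extends the identity to $\tau<\ell^{-2}$.

For the second assertion take $\tau=1/(4\ell^2)$. Since $s\ge e^{2\tau}$, we get $\sum_{k\ge n}S_{h_k}\varphi_\ell(-z)\le\frac43e^{-2\tau n+4\tau n/3}$. ∎

### 4.2. Families of windows

Let $\mathcal F_\alpha$ denote the fractional Fourier transform. It preserves $\mathcal H_n$, and applying it to both signal and window rotates the spectrogram.

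**Theorem 4.2.** *Let $n\ge2$, $N\ge1$ and $1\le p\le2$.*

**(a)** *For arbitrary windows, $K_2(\mathbf g,n)\ge\sqrt n/2$.*

**(b)** *For Hermite windows of any degrees, $K_p(\mathbf g,n)\ge c\sqrt n$. If all degrees are at most $(1-\delta)n$, where $0<\delta<1$, then $K_p(\mathbf g,n)\ge cn^{-1/4}e^{c\delta^2n}$.*

**(c)** *For windows $g_j=\mathcal F_{\alpha_j}\varphi_{\ell_j}$ with any angles and dilations,*
$$
K_p(\mathbf g,n)\ge c\max\Big\{\frac n{\sqrt{\log n}},\;e^{n/(12N)}\Big\}.
$$

*Proof.* (a) By Parseval's identity, $\sum_k|V_gh_k(z)|^2=1$ for every unit window $g$ and every $z$. Hence
$$
\sum_{k\ge0}\|V_gh_0\cdot V_gh_k\|^2=1. \tag{4.4}
$$
Apply (4.2) with $v_+=h_0$, $v_-=h_k$ and $\epsilon=0$. Averaging over $0\le k<n$ and using the Cauchy–Schwarz inequality gives the claim.

(b) For the window $h_k$, put $B=|V_{h_k}h_0|$, $R=\sqrt{k/\pi}$ and $a=1+R$. As a function of $|z|$, the logarithm of $B^2=e^{-t}t^k/k!$ is maximal at $R$ and has second derivative at most $-2\pi$. Stirling's formula therefore gives
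$$
B^2\le Ca^{-1}e^{-\pi(|z|-R)^2}.
$$
In polar coordinates we find $\int B^p\lesssim a^{1-p/2}$. Likewise, the integral of $B^p$ over any disc of radius $\rho$ is at most $Ca^{-p/2}\min(a,\rho)$.

Take $v_\pm=U_{\pm\zeta/2}h_0$, with $\zeta$ uniformly distributed in $\{|\zeta|\le\rho\}$. The mean of $\|V_{h_k}v_+\cdot V_{h_k}v_-\|_p^p$ is at most
$$
C\rho^{-2}a^{1-p}\min(a,\rho)\le C\rho^{-p},
$$
uniformly in $k$. Averaging (4.2), and using Jensen's inequality and Lemma 4.1, proves the first claim.

For the second, take $v_\pm=U_{\pm\zeta}h_0$ with $\pi|\zeta|^2=(1-\delta/2)n$. The Chernoff bound for the Poisson distribution allows $\epsilon=e^{-c\delta^2n}$. For every $z$, one of $|z\pm\zeta|$ is at least $|\zeta|\ge R+c\delta\sqrt n$. Hence each norm in (4.2) is at most $Ce^{-c\delta^2n}\|B\|_p\lesssim n^{1/4}e^{-c\delta^2n}$.

(c) Take $v_\pm=U_{\pm(\rho/2,0)}\varphi_\ell$. By (1.1),
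$$
S_{g_j}\varphi_\ell(z)=\frac{2}{\sqrt{\det\Sigma}}\,e^{-2\pi z\cdot\Sigma^{-1}z},\qquad\Sigma=\Gamma+\operatorname{diag}(\ell^2,\ell^{-2}),
$$
where $\Gamma$ is $\operatorname{diag}(\ell_j^2,\ell_j^{-2})$ rotated by $\pm\alpha_j$. Since $\det\Gamma=1$ and $\Gamma_{22}\ge\Gamma_{11}\sin^2\alpha_j$,
$$
\frac1{(\Sigma^{-1})_{11}}=\frac{2+\ell^2\Gamma_{22}+\ell^{-2}\Gamma_{11}}{\Gamma_{22}+\ell^{-2}}\le2\ell^2+\frac1{\ell^2\sin^2\alpha_j}.
$$
Also $|V_{g_j}v_+\cdot V_{g_j}v_-|=e^{-n(\Sigma^{-1})_{11}/2}S_{g_j}\varphi_\ell$. Consequently
$$
\|V_{g_j}v_+\cdot V_{g_j}v_-\|_p\le\max\big\{e^{-n/(6\ell^2)},\;e^{-n\ell^2\sin^2\alpha_j/6}\big\}.
$$

Adding a common angle to all $\alpha_j$ does not change $K_p$. We can choose this angle so that $|\sin\alpha_j|\ge1/N$ for all $j$. With $\ell^2=N$, (4.2) and Lemma 4.1 then give $1/K_p\le10e^{-n/(12N)}$.

Alternatively, for large $n$, take $\ell^2=n/(12\log n)$ and average over the common angle. This gives $1/K_p\lesssim n^{-1}+(n\ell^2)^{-1/2}\lesssim\sqrt{\log n}/n$. For bounded $n$ it suffices that $K_p\ge1$. ∎

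**Remark 4.3 (optimal convergence rates).** Let $s>0$, and consider the unit vectors $f$ with $\|f-P_mf\|\le m^{-s/2}$ for all $m\ge1$. If $\|\eta\|_2\le\delta\le1$, then Algorithm 1 with $n=\lceil\delta^{-2/(s+1)}\rceil$ has error at most $C\delta^{s/(s+1)}$.

No family of windows and no method achieves a better order. Indeed, let $a=n^{-s/2}/4$. For $1\le k\le n$, the signals $\sqrt{1-a^2}\,h_0\pm ah_k$ belong to the class and are at distance $2a$. By (4.4), for some such $k$ the mean $L^2$ distance of their data is at most $4a/\sqrt n\le\delta$.

**Remark 4.4 (linear inversion).** For $p=1$, the factor $n$ in Algorithm 1 cannot be improved by another linear first step. Let $g$ be any unit window, and let $T:L^1\to\mathcal G_n$ be bounded and linear with $T(S_gf)=\mathcal Af$ for $f\in\mathcal H_n$. Write $T\eta=\int\eta(z)T_z\,dz$ with $\|T_z\|\le\|T\|$. We have $S_gf(z)=\langle\mathcal Af,\mathcal A(P_nU_zg)\rangle$, and the functions $\mathcal Af$ span $\mathcal G_n$. Taking the trace of the identity on $\mathcal G_n$ gives
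$$
n^2=\int\langle T_z,\mathcal A(P_nU_zg)\rangle\,dz\le\|T\|\int\|P_nU_zg\|^2dz=n\|T\| .
$$

### 4.3. Unsquared magnitudes

The last example shows that the exponent in Corollary 3.5 is sharp.

**Proposition 4.5.** *For all sufficiently large $n$, there are $f,u\in\mathcal H_n$ with $\operatorname{dist}(f,u)\ge1/2$ and*
$$
\big\||V_{h_n}f|-|V_{h_n}u|\big\|\le Cn^{-1/3}(\log n)^{3/2}.
$$

*Proof.* Let $\ell=\rho^{1/3}$, $\zeta=(\rho,\rho)$ and $v_\pm=U_{\pm\zeta/2}\varphi_\ell$, and define $f,u$ by (4.1). Lemma 4.1 allows $\epsilon=2e^{-cn^{2/3}}$, and (2.2) gives $\operatorname{dist}(f,u)\ge1/2$. Put $B=|V_{h_n}\varphi_\ell|$. Since $\big||a+a'|-|a-a'|\big|\le2\min(|a|,|a'|)$ for complex numbers, it suffices to prove
$$
\int\min\{B(z),B(z-\zeta)\}^2\,dz\lesssim n^{-2/3}(\log n)^3. \tag{4.5}
$$

We first localize $B$. For $|\tau|\le1/(2\ell^2)$ we have $n|\tau|^3\lesssim1$. Keeping only the term $k=n$ in (4.3), and writing $\Delta=|z|^2-\rho^2$, we get
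$$
B^2\le C\exp\big(2\pi\tau\Delta+4\pi\tau^2(\ell^2x^2+\ell^{-2}y^2)\big).
$$
Choose $\tau=-\operatorname{sgn}(\Delta)/(2\ell(\ell+|x|))$. Then $\tau^2\ell^2x^2\le\frac14$. Since $y^2\le\rho^2+|\Delta|$, we also have $\tau^2\ell^{-2}y^2\le\frac14+\frac12\ell^{-4}|\tau\Delta|$. Hence, for large $n$,
$$
B^2\le Ce^{-m},\qquad m(z)=\frac{|\Delta|}{\ell(\ell+|x|)}\ge\frac{\big||z|-\rho\big|}{\ell}.
$$
Let $\Lambda=4\log n$ and $Z=\{m\le\Lambda\}$. Then $\int_{Z^c}B^2\lesssim e^{-\Lambda/2}\rho\ell\lesssim1/n$. It therefore remains to integrate over $Z\cap(Z+\zeta)$.

The circles $|z|=\rho$ and $|z-\zeta|=\rho$ cross at right angles at $(0,\rho)$ and $(\rho,0)$. So $Z\cap(Z+\zeta)$ lies within $C\Lambda\ell$ of these two points. As $B$ and $m$ are even, the map $z\mapsto\zeta-z$ shows that the two parts contribute equally.

On the part near $(0,\rho)$ we have $|x|\lesssim\Lambda\ell$, and hence $|\Delta|\lesssim\Lambda^2\ell^2$. Its area is thus at most $C\Lambda^3\ell^3/\rho=C\Lambda^3$. There $y'=y-\rho$ satisfies $|y'|\le\rho/4$. Plancherel's theorem and $|\mathcal Fh_n|=|h_n|$ give
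$$
B(z-\zeta)\le\int|\mathcal F\varphi_\ell(s)|\,|h_n(s-y')|\,ds\lesssim(\rho\ell)^{-1/2}.
$$
For $|s|\le\rho/4$ we used $\|\mathcal F\varphi_\ell\|_1\asymp\ell^{-1/2}$ and the classical bound $|h_n|\le Cn^{-1/4}$ on $[-\rho/2,\rho/2]$ [13, Theorem 8.22.9]. The range $|s|>\rho/4$ contributes an exponentially small amount by the Cauchy–Schwarz inequality. Since $\rho\ell\asymp n^{2/3}$, this proves (4.5). ∎

## 5. Conclusions

The zero circles of a Hermite ambiguity function obstruct pointwise division, but they do not obstruct stable recovery. The single window $h_n$ gives the stability constant $O(\sqrt n)$ on $\mathcal H_n$ for every noise exponent $1\le p\le2$. At a fixed mean noise level, further Hermite windows do not improve this order, and fractional Fourier transformed Gaussians do not reach it. For noise in $L^2$, the direct Algorithm 1 has the optimal order among all windows and all methods.

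Our estimates concern continuous measurements and the error in $L^2(\mathbb R)$. Sampled data, and the logarithmic gap between Corollary 3.5 and Proposition 4.5, are left open.
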